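# Making Asymptotically Nonexpansive Mappings Nonexpansive by Equivalent Metrics and Inner Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much convexity can be kept when an asymptotically nonexpansive mapping, with a nonincreasing sequence $\{k_n\}$, is made nonexpansive by a bi-Lipschitz change of metric. In a uniformly convex Banach space the new metric can always satisfy the round ball condition, a four-point form of uniform convexity. In a Hilbert space its modulus can be of power type $q>2$ if $\sum(k_n-1)^{(q-2)/2}<\infty$, and this exponent is optimal. Power type 2, and in particular a Hilbertian metric, is available for all such mappings only if some $k_n$ equals 1. The counterexamples are planar. For linear operators on a Hilbert space, an equivalent inner product suffices if $\prod_j\max\{1,\|T^{2^j}\|\}<\infty$, and no weaker system of bounds on the dyadic powers is enough.

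## 1. Introduction

In what follows all spaces are real, $E$ is a Banach space, $H$ is a Hilbert space, $C$ is a nonempty subset of one of them, and $F(T)$ is the fixed point set of $T:C\to C$. The mapping $T$ is *asymptotically nonexpansive* with a sequence $\{k_n\}\subset[1,\infty)$, $k_n\to1$, if

$$\|T^nx-T^ny\|\le k_n\|x-y\|,\qquad x,y\in C,\ n\ge1. \tag{1.1}$$

In $H$ the Lyapunov functional is $\phi(x,y)=\|x-y\|^2$. There, $T$ is *quasi-$\phi$-asymptotically nonexpansive* if $F(T)\ne\emptyset$ and (1.1) holds for $y\in F(T)$.

A metric $d$ on $C$ is *equivalent, with distortion at most $D$*, if a positive multiple of $d$ lies between $\|x-y\|$ and $D\|x-y\|$. The problem considered here is to find an equivalent metric such that

$$d(Tx,Ty)\le d(x,y),\qquad x,y\in C. \tag{1.2}$$

It is classical [1] that one solution is

$$d(x,y)=\sup_{n\ge0}\|T^nx-T^ny\|. \tag{1.3}$$

However, (1.3) can destroy the convexity on which the theory of nonexpansive mappings rests. We consider four versions of the problem that keep some of it.

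(I) The metric $d$ satisfies a metric form of uniform convexity (Definition 2.1).

(II) The metric $d$ is *Hilbertian*, that is, $(C,d)$ is isometric to a subset of a Hilbert space. Equivalently, $hTh^{-1}$ is nonexpansive for a bi-Lipschitz embedding $h$ of $C$ into a Hilbert space.

(III) The mapping $T$ is linear on $H$, and $d$ comes from an inner product.

(IV) The metric $d$ is Hilbertian, and (1.2) is required only for $y\in F(T)$.

In 1972, Goebel and Kirk [2] introduced the class (1.1). Since the work of Schu [3], the condition $\sum(k_n-1)<\infty$ has been a standard hypothesis in its iteration theory.

In 2011, Zhu and Chang [4] extended the hybrid methods of [5, 6] from relatively nonexpansive mappings to pairs of uniformly Lipschitz, quasi-$\phi$-asymptotically nonexpansive mappings. They note that the larger class properly contains the smaller one. That comparison is for a fixed norm. Fixed points and solutions of equilibrium problems do not depend on the norm, which raises the question whether the asymptotic classes remain larger when the metric may be changed.

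Version (III) is the problem of similarity to a contraction. It has a solution if the spectral radius is less than 1 [7] or if some power is a contraction [8], but not for every power bounded operator [9–11]. In 2003, Badea [12] proved similarity for operators quadratically near a contraction, and showed that asymptotic nearness is not enough. Related resolvent conditions were recently studied in [13].

We show that (I) is always solvable in uniformly convex spaces, and we find the critical power type in Hilbert spaces. We then show that no rate with all $k_n>1$ suffices for (II), determine exactly which bounds on dyadic powers suffice for (III), and solve (IV) for a single mapping of the class in [4] in Hilbert spaces. We know of no earlier rate criteria of these kinds.

## 2. Preliminaries

This section collects the definitions and lemmas used in Section 3.

**Definition 2.1.** A nondecreasing function $\delta:(0,2]\to(0,1]$ is a *modulus* of a metric space $(X,d)$ if, for all $a,b,u,v\in X$, $s>0$ and $t\in(0,2]$, the conditions

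$$d(a,u),\ d(u,b),\ d(a,v),\ d(v,b)\le s,\qquad d(u,v)\ge ts \tag{2.1}$$

imply

$$d(a,b)\le2(1-\delta(t))s. \tag{2.2}$$

The metric is *round* if it has a modulus. It has *power type $q$* if $ct^q$ is a modulus for some $c>0$.

This is a form of Laakso's round ball condition [14]. It is unchanged when $d$ is rescaled. Any positive function for which the implication holds can be replaced by its nondecreasing envelope.

*Remark 2.2.* (i) The modulus of convexity $\delta_E$ of a uniformly convex space is a modulus of each of its subsets, since the midpoint of $u,v$ lies within $(1-\delta_E(t))s$ of both $a$ and $b$. Conversely, the points $0,x+y,x,y$ show that a round Banach space is uniformly convex.

(ii) Hence $H$ has power type 2, and $L^p$ has power type $\max\{2,p\}$ for $1<p<\infty$ [15]. The midpoint argument also gives power type 2 for CAT(0) spaces.

**Lemma 2.3** (see [16]). *If $E$ is uniformly convex, there is a strictly increasing $g:[0,2]\to[0,\infty)$ with $g(0)=0$ such that*

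$$\Big\|\frac{x+y}2\Big\|^2\le\frac{\|x\|^2+\|y\|^2}2-\frac14g(\|x-y\|),\qquad \|x\|,\|y\|\le1.$$

*In a Hilbert space one can take $g(t)=t^2$.*

Let $m=(u+v)/2$. Since $\|a-b\|^2\le2\|a-m\|^2+2\|b-m\|^2$, the lemma gives

$$\|a-b\|^2+s^2g\Big(\frac{\|u-v\|}s\Big)\le\|a-u\|^2+\|u-b\|^2+\|a-v\|^2+\|v-b\|^2 \tag{2.3}$$

whenever the four distances on the right are at most $s$.

The next lemma is the main tool for linear mappings. We use the dyadic intervals $I\subset\{0,\dots,2^K-1\}$. If $|I|>1$, its left and right halves are $I'$ and $I''$. For a point $t$, let $\mathcal J_t$ consist of $\{t\}$ and all $I''$ with $t\in I'$. These intervals partition $\{t,\dots,2^K-1\}$.

**Lemma 2.4.** *Let $L$ and $\Delta_I$ be nonnegative quadratic forms on a vector space $X$. Suppose that $\mathcal E_I:=\Delta_{I'}+\Delta_{I''}-\Delta_I\ge0$ whenever $|I|>1$, and put $\mathcal E^t=\sum_{I\ni t,\,|I|>1}\mathcal E_I$. Then there are nonnegative quadratic forms $p_0\ge p_1\ge\dots\ge p_{2^K-1}$ such that, pointwise on $X$,*

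$$\Big|\sqrt{p_t}-\Big(L+\sum_{J\in\mathcal J_t}\Delta_J\Big)^{1/2}\Big|\le\sqrt{\mathcal E^t}. \tag{2.4}$$

*Proof.* Let $X_I$ be the Hilbert space obtained from $(X,\Delta_I)$ by factoring out null vectors and completing. Write $[x]_I$ for the class of $x$. Since $\mathcal E_I\ge0$, the rule $([x]_{I'},[x]_{I''})\mapsto[x]_I$ extends to a linear contraction $V_I:X_{I'}\oplus X_{I''}\to X_I$.

For $x\in X$, put $x_I=[x]_I$ on the largest interval, and define recursively $(x_{I'},x_{I''})=V_I^*x_I$. Set

$$r_I=\|x_I\|^2-\|x_{I'}\|^2-\|x_{I''}\|^2,\qquad e_I=\|x_I-[x]_I\|^2.$$

Both are nonnegative quadratic forms in $x$. By the definition of the adjoint,

$$\langle x_{I'},[x]_{I'}\rangle+\langle x_{I''},[x]_{I''}\rangle=\langle x_I,[x]_I\rangle.$$

Expanding squares therefore gives $e_{I'}+e_{I''}+r_I=e_I+\mathcal E_I$. On the largest interval $e_I=0$. Summing over the intervals containing $t$, with $r_I=0$ for singletons, we obtain

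$$\sum_{J\in\mathcal J_t}e_J+\sum_{I\ni t}r_I\le\mathcal E^t. \tag{2.5}$$

Now define

$$p_t=L+\sum_{u\ge t}\|x_{\{u\}}\|^2+\sum_{\max I\ge t}r_I
=L+\sum_{J\in\mathcal J_t}\|x_J\|^2+\sum_{I\ni t}r_I.$$

The two expressions agree by telescoping inside each $J$, and the first is nonincreasing in $t$. The two square roots compared in (2.4) are the norms of the vectors

$$\big(\sqrt L,(x_J)_{J\in\mathcal J_t},(\sqrt{r_I})_{I\ni t}\big),\qquad\big(\sqrt L,([x]_J)_{J\in\mathcal J_t},0\big).$$

Their distance is at most $\sqrt{\mathcal E^t}$ by (2.5). □

**Lemma 2.5** (see [17]). *Let $n_g$ be positive integers with $n_{g+1}>2n_g$, and let $b_g$ be real with $\sum b_g^2<\infty$. There are real polynomials $P_m$ of degree at most $n_m$, uniformly bounded on the unit circle, whose coefficient at $z^{n_g}$ is $b_g$ for every $g\le m$.*

*Proof.* Put $P_0=0$, $Q_0=1$, and

$$P_g=P_{g-1}+b_gz^{n_g}Q_{g-1},\qquad Q_g=Q_{g-1}-b_gz^{-n_g}P_{g-1}.$$

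On the circle, $|P_m|^2+|Q_m|^2=\prod_{g\le m}(1+b_g^2)$. By induction, $P_g$ has exponents in $[1,n_g]$, while $Q_g$ has exponents in $(-n_g,0]$ and constant term 1. Thus $P_{g+1}-P_g$ has only exponents larger than $n_g$, and its coefficient at $z^{n_{g+1}}$ is $b_{g+1}$. □

We also use von Neumann's inequality [18]: $\|P(T)\|\le\max_{|z|=1}|P(z)|$ for every polynomial $P$ and every Hilbert space contraction $T$. For real spaces it follows by complexification.

## 3. Main Results

We first construct the round metric, then show how little convexity it may have, and then treat linear mappings.

**Theorem 3.1.** *Let $E$ be uniformly convex, let $C\subset E$, and let $T:C\to C$ be asymptotically nonexpansive with a nonincreasing sequence $\{k_n\}$. Then $T$ is nonexpansive for a round metric $d$ satisfying*

$$\|x-y\|\le d(x,y)\le\sqrt2\,k_1\|x-y\|. \tag{3.1}$$

*If $E$ is a Hilbert space, $q>2$, and $\sum_n(k_n-1)^{(q-2)/2}<\infty$, then $d$ can be chosen of power type $q$.*

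Replacing $k_n$ by $\sup_{m\ge n}k_m$ shows that the first assertion covers every asymptotically nonexpansive mapping in $E$.

*Proof.* The argument has four parts.

(I) *The metric.* For a bounded nonnegative sequence $Q=(Q_n)_{n\ge0}$, let $A_N(Q)$ be the supremum of the means of $Q$ over sets of $N$ indices. This is a normalized Ky Fan norm. For $j\ge0$, let $N_j$ be the least $N\ge1$ with $8(k_N^2-1)\le2^{-j}$. Fix $\omega_j>0$ with $\sum\omega_j\le1$, and put

$$\mathcal N(Q)=A_1(Q)+\sum_{j\ge0}\omega_jA_{N_j}(Q).$$

The functional $\mathcal N$ is monotone and subadditive. Define

$$Q(x,y)=\big(\|T^nx-T^ny\|^2\big)_{n\ge0},\qquad d(x,y)=\mathcal N(Q(x,y))^{1/2}.$$

Each $A_N(Q(x,y))^{1/2}$ is a supremum of pseudometrics. Hence $d$ is a metric by Minkowski's inequality, and (3.1) holds. Deleting the first term of a sequence does not increase any $A_N$, so $T$ is nonexpansive for $d$.

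(II) *Sensitivity to the first term.* Let $Q=Q(x,y)$, $\mathbf e=(1,0,0,\dots)$, and $\gamma\ge0$. We claim that

$$A_N(Q+\gamma\mathbf e)\ge A_N(Q)+\frac{\gamma-(k_N^2-1)Q_0}{N}. \tag{3.2}$$

Take a set of $N$ indices. If it contains 0, adding $\gamma\mathbf e$ raises its sum by $\gamma$. Otherwise it contains some $n\ge N$, for which $Q_n\le k_N^2Q_0$. Exchanging $n$ for 0 and adding $\gamma\mathbf e$ then changes the sum by at least $\gamma-(k_N^2-1)Q_0$. Taking suprema proves (3.2).

(III) *Roundness.* Suppose that (2.1) holds for $d$. Choose $j$ with $2^{-j}\le g(t/(\sqrt2k_1))$. By (3.1) and (2.3),

$$Q(a,b)+2^{-j}s^2\mathbf e\le Q(a,u)+Q(u,b)+Q(a,v)+Q(v,b)$$

at the index 0. At the other indices this inequality follows from the triangle inequality. Apply $\mathcal N$, and use (3.2) with $N=N_j$ and $\|a-b\|\le2s$. This gives

$$d(a,b)^2+\frac{\omega_j2^{-j}}{2N_j}s^2\le4s^2.$$

Thus (2.2) holds with

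$$\delta(t)=\frac{\omega_j2^{-j}}{16N_j}>0. \tag{3.3}$$

(IV) *Power type.* Put $\beta=(q-2)/2$. The number $N_j-1$ counts the indices $n$ with $8(k_n^2-1)>2^{-j}$. Interchanging sums gives

$$\sum_j(N_j-1)2^{-j\beta}\le\frac{8^\beta}{1-2^{-\beta}}\sum_n(k_n^2-1)^\beta<\infty.$$

We may therefore take $\omega_j=cN_j2^{-j\beta}$ with a small $c>0$. In a Hilbert space $g(t)=t^2$, and the least $j$ allowed in (III) satisfies $2^{-j}\ge t^2/(4k_1^2)$. Then (3.3) gives $\delta(t)\ge c't^{2+2\beta}=c't^q$. □

**Theorem 3.2.** *Let $\{k_n\}\subset(1,2]$ be nonincreasing with $k_n\to1$, and let $C=[0,1]\times[-1,1]$ in the Euclidean plane. There is a mapping $T:C\to C$ satisfying (1.1), with $F(T)=\{0\}$, that has the following property. If $T$ is nonexpansive for an equivalent metric with distortion at most $D$ and modulus $\delta$, then*

$$\delta\Big(\frac{\sqrt{k_n-1}}D\Big)<\frac{k_n-1}n\qquad\text{for all }n>D. \tag{3.4}$$

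*Proof.* The mapping will send straight segments onto the sides of thin rhombi, at many successive scales.

(I) *Construction.* For $j\ge1$, put

$$\theta_j=\sqrt{k_j-1},\qquad\mu_j=1-\frac{\theta_j^2}{2j}. \tag{3.5}$$

The numbers $\mu_j\in[1/2,1)$ are nondecreasing, and

$$\mu_j^{2n}(1+\theta_j^2)\le k_n\qquad\text{for all }j,n\ge1. \tag{3.6}$$

Indeed, for $j\ge n$ the left side is at most $k_j\le k_n$. For $j\le n$ it is at most $e^{-\theta_j^2}(1+\theta_j^2)\le1$.

Choose integers $R_j\ge1$ with $\mu_j^{R_j}\le1/j$. Put $i_1=0$ and $i_{j+1}=i_j+R_j$, and call $\{i_j,\dots,i_{j+1}-1\}$ the $j$th block. Choose lengths $\lambda_i>0$ such that

$$\sum_{i\ge0}\lambda_i=1,\qquad\lambda_{i+1}=\frac{\mu_j\lambda_i}3\quad\text{for $i$ in the $j$th block}.$$

Let $x_i=\sum_{l\ge i}\lambda_l$ and $I_i=[x_{i+1},x_i]$.

Let $f$ map each third of $I_i$ affinely onto $I_{i+1}$, increasingly on the outer thirds and decreasingly on the middle one. With $f(0)=0$, this defines a continuous function on $[0,1]$, and $f(x)<x$ for $x>0$.

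For $i_j\le i\le i_{j+1}$, divide $I_i$ into $6^{i_{j+1}-i}$ equal intervals, called *$j$-cells*. Let $\Gamma_{j,i}$ be the set of their endpoints. For $i$ in the $j$th block and $x\in I_i$, put

$$w(x)=\sigma(x)\,\theta_j\operatorname{dist}\big(f(x),\Gamma_{j,i+1}\big),$$

where $\sigma$ equals $1$, $0$, $-1$ on the left, middle and right thirds. The function $w$ vanishes at the endpoints of the thirds. With $w(0)=0$, it is continuous and $|w|\le1$. Define

$$T(x,y)=(f(x),w(x)).$$

Then $T$ maps $C$ into $C$, and $F(T)=\{0\}$.

(II) *The iterates.* We have $T^n(x,y)=(f^n(x),w(f^{n-1}(x)))$. This is a continuous function of $x$ alone, and it is piecewise affine on each $I_i$. Suppose that $i+n-1$ lies in the $j$th block. On the affine pieces of $I_i$,

$$|(f^n)'|\le\mu_j^n,\qquad|(w\circ f^{n-1})'|\le\theta_j|(f^n)'|.$$

By (3.6), $T^n$ has Lipschitz constant at most $\sqrt{k_n}\le k_n$.

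(III) *The obstruction.* Let $d$ be as in the statement, rescaled to lie between the Euclidean distance and $D$ times that distance. Fix $j$. For $i_j\le i\le i_{j+1}$, put

$$m_i=\max\Big\{\frac{d((a,0),(b,0))}{b-a}:[a,b]\text{ is a $j$-cell of }I_i\Big\}\in[1,D].$$

Let $i$ lie in the $j$th block. Take a $j$-cell $[a,b]$ of $I_{i+1}$, with length $\ell$ and midpoint $c$. Consider

$$P=(a,0),\qquad Q=(b,0),\qquad U_\pm=(c,\pm\theta_j\ell/2).$$

The left third of $I_i$ contains two adjacent $j$-cells of length $\ell/(2\mu_j)$ whose endpoints, placed on the horizontal axis, are sent by $T$ to $P,U_+,Q$. The right third contains two such cells for $P,U_-,Q$. Since $T$ is nonexpansive for $d$,

$$d(P,U_\pm),\ d(U_\pm,Q)\le s:=\frac{m_i\ell}{2\mu_j}\le D\ell.$$

Also $d(U_+,U_-)\ge\theta_j\ell\ge(\theta_j/D)s$. Applying (2.2) and maximizing over the cells, we obtain

$$m_{i+1}\le\frac{1-\delta(\theta_j/D)}{\mu_j}\,m_i.$$

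Suppose that $\delta(\theta_j/D)\ge\theta_j^2/j=2(1-\mu_j)$. Then the factor on the right is at most $(2\mu_j-1)/\mu_j\le\mu_j$. Iterating over the block gives $1\le D\mu_j^{R_j}\le D/j$. This is impossible for $j>D$, which proves (3.4). □

**Theorem 3.3.** (a) *Let $T$ be a bounded linear operator on $H$ such that*

$$\Lambda:=\prod_{j\ge0}\max\{1,\|T^{2^j}\|^2\}<\infty,$$

*and put $\rho=\Lambda+\sqrt{\Lambda^2-1}$. There is an inner product norm $|\cdot|$ on $H$ with*

$$|Tx|\le|x|,\qquad\Lambda^{-1}\rho^{-2}\|x\|^2\le|x|^2\le\rho^2\|x\|^2. \tag{3.7}$$

(b) *Let $1\le a_{j+1}\le a_j^2$ for $j\ge0$, with $a_0\ge1$ and $\prod a_j=\infty$. There is an asymptotically nonexpansive linear operator $T$ on a Hilbert space, with $\|T^{2^j}\|\le a_j$ for all $j$, that is not nonexpansive for any equivalent inner product.*

The condition $a_{j+1}\le a_j^2$ is only a normalization, since $\|T^{2^{j+1}}\|\le\|T^{2^j}\|^2$.

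*Proof.* Parts (I) and (II) prove (a), and parts (III) and (IV) prove (b).

(I) *Surjective operators and finitely many powers.* Let $T$ be surjective, fix $K\ge1$, and put $\alpha_k=\max\{1,\|T^{2^k}\|^2\}$. In this part we use only that $\prod_{k\le K}\alpha_k\le\Lambda$. Note that $\alpha_k\le\alpha_{k-1}^2$. Let $M_t(x)=\|T^tx\|^2$.

Give the largest dyadic interval the weight $c_I=1$. If $|I|=2^k>1$, put $c_{I'}=c_I$ and $c_{I''}=c_I/\alpha_{k-1}$. Then $\Lambda^{-1}\le c_I\le1$ for all $I$. For $I=\{a,\dots,b-1\}$ of length $2^k$, define

$$L_I=\frac{c_IM_b}{\alpha_k},\qquad\Delta_I=c_IM_a-L_I\ge0.$$

For $k\ge1$ these definitions give

$$\Delta_{I''}=L_{I'}-L_{I''},\qquad\mathcal E_I=L_I-L_{I''}=\Big(\frac{\alpha_{k-1}^2}{\alpha_k}-1\Big)L_{I''}\ge0. \tag{3.8}$$

Apply Lemma 2.4, taking for $L$ the form $L_I$ of the largest interval.

Fix $t$, and let $\{t\}=I_0\subset\dots\subset I_K$ be the dyadic intervals containing it. Put

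$$S_k=L_{I_k}+\sum_{J\in\mathcal J_t,\ J\subset I_k}\Delta_J,$$

so that $S_0=c_{\{t\}}M_t$. Whichever half of $I_k$ contains $t$, the first identity in (3.8) shows that

$$S_{k-1}=L_{I_k''}+\sum_{J\in\mathcal J_t,\ J\subset I_k}\Delta_J\ge L_{I_k''}.$$

Hence $S_k=S_{k-1}+\mathcal E_{I_k}\le(\alpha_{k-1}^2/\alpha_k)S_{k-1}$, and therefore

$$S_K=S_0+\mathcal E^t\le\Lambda^2S_0.$$

By (2.4), $\sqrt{p_t}$ lies between the two numbers $\sqrt{S_0+\mathcal E^t}\pm\sqrt{\mathcal E^t}$. Their product is $S_0$, and the larger is at most $\rho\sqrt{S_0}$. Thus

$$\Lambda^{-1}\rho^{-2}M_t\le p_t\le\rho^2M_t.$$

Since $T^t$ is surjective and $p_t$ vanishes on its kernel, $p_t(x)=q_t(T^tx)$ for a quadratic form $q_t$ on $H$. Each $q_t$ obeys the two-sided bound in (3.7), and $q_{t+1}(Ty)\le q_t(y)$. Their mean $q=2^{-K}\sum_tq_t$ obeys the same bound, and

$$q(Ty)\le q(y)+2^{-K}\rho^2\|Ty\|^2. \tag{3.9}$$

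(II) *The general case.* For $\tau>0$, define on $\ell^2(H)$

$$T_\tau(y_0,y_1,y_2,\dots)=(Ty_0+\tau y_1,\tau y_2,\tau y_3,\dots).$$

This operator is surjective, extends $T$, and tends in norm to $T\oplus0$ as $\tau\to0$. For each $K$, choose $\tau$ so small that (I) applies with $\Lambda+1/K$ in place of $\Lambda$. Restrict the resulting form to $H$. The pointwise limit of these forms along a free ultrafilter, as $K\to\infty$, is a quadratic form. By (3.9) it satisfies (3.7).

(III) *The example.* Put $\varepsilon_j=\min\{1,\log a_j\}$ and $\gamma_j=\varepsilon_j-\varepsilon_{j+1}/2$. Then

$$\gamma_j\ge0,\qquad\sum_j\gamma_j=\infty,\qquad\sum_{j\ge i}2^{i-j}\gamma_j=\varepsilon_i.$$

Set $n_0=1$, and proceed by induction on $g\ge1$. Choose a finite set $K_g$ of indices, beyond all earlier ones, with $2^{-j}n_{g-1}\le2^{-g}$ for $j\in K_g$. Choose it large enough to carry numbers $0\le\gamma_j'\le\gamma_j$ with sum $g^{-1/2}$. Define the Takagi-type function

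$$f_g(t)=\sum_{j\in K_g}\gamma_j'\,2^{-j}\operatorname{dist}(t,2^{j+1}\mathbb Z).$$

It is periodic, $f_g(0)=0$, and $0\le f_g\le g^{-1/2}$. Its mean over the integers in a period is $g^{-1/2}/2$. We can therefore choose an integer $n_g>2n_{g-1}$ with $f_g(n_g)\ge g^{-1/2}/2$.

Let $(e_m)_{m\ge0}$ be the standard basis of $\ell^2$, and let $V$ be the forward shift. For $n\ge1$, put

$$X_ne_m=\sum_{g\ge1:\ n_g\ge m+n}\big(f_g(m+n)-f_g(m)\big)e_{n_g-m-n}.$$

The contribution of each $g$ is a weighted partial permutation, of norm at most $\sup_m|f_g(m+n)-f_g(m)|$.

For $n=2^i$, the terms with $j<i$ cancel by periodicity. Hence $\|X_{2^i}\|\le\sum_{j\ge i}2^{i-j}\gamma_j=\varepsilon_i$.

For $n_{g-1}<n\le n_g$, the indices $h<g$ contribute nothing, and each $h>g$ contributes at most $2^{-h}$. Hence $\|X_n\|\le g^{-1/2}+2^{-g}$, so $\|X_n\|\to0$.

A check on basis vectors gives $X_{n+1}=V^*X_n+X_1V^n$. Thus

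$$T=\begin{pmatrix}V^*&X_1\\0&V\end{pmatrix}\qquad\text{satisfies}\qquad T^n=\begin{pmatrix}V^{*n}&X_n\\0&V^n\end{pmatrix}.$$

It follows that $T$ is asymptotically nonexpansive and $\|T^{2^i}\|\le1+\varepsilon_i\le a_i$.

(IV) *No inner product works.* The number $\langle T^n(0,e_0),(e_0,0)\rangle$ equals $f_g(n_g)$ if $n=n_g$ with $g\ge1$, and is zero otherwise. Apply Lemma 2.5 with $b_g=g^{-1/2}/\log(g+1)$. Then

$$\|P_m(T)\|\ge\sum_{g\le m}\frac1{2g\log(g+1)}\longrightarrow\infty.$$

If $T$ were nonexpansive for an equivalent inner product, von Neumann's inequality would keep these norms bounded. □

*Remark 3.4.* The preceding theorems relate to earlier work as follows.

(a) Theorem 3.1 replaces the metric (1.3) by one that keeps a form of uniform convexity.

(b) The iteration over rhombi in Theorem 3.2 is the diamond graph argument of [14, 19, 20]. There it obstructs the embedding of a metric space. Here the space is a Euclidean rectangle, and the obstruction comes from the mapping.

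(c) Dimension two is minimal. On an interval, the length metric induced by (1.3) is equivalent, is isometric to the metric of an interval, and satisfies (1.2).

(d) Unlike the criterion in [12], Theorem 3.3(a) needs no comparison contraction. The block operator and the lacunary test in part (b) follow Foguel [9] and Lebow [10]. The functions $f_g$ are what adapts them to prescribed dyadic bounds.

We now draw consequences, and then treat pairs of mappings and version (IV).

**Theorem 3.5.** *Let $\{k_n\}$ be nonincreasing with limit 1. Let $\mathcal A$ be the class of self-mappings of closed convex subsets of Hilbert spaces that satisfy (1.1) with this sequence.*

(a) *Every member of $\mathcal A$ is nonexpansive for an equivalent Hilbertian metric if and only if $k_N=1$ for some $N$. The same is true for metrics of power type 2.*

(b) *Let $q>2$. For every member of $\mathcal A$ to be nonexpansive for an equivalent metric of power type $q$, it is sufficient that $\sum(k_n-1)^{(q-2)/2}<\infty$, and necessary that $(k_n-1)^{(q-2)/2}=O(1/n)$.*

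*Proof.* If $k_N=1$, use the embedding $h(x)=(x,Tx,\dots,T^{N-1}x)\in H^N$. Sufficiency in (b) is Theorem 3.1.

If all $k_n>1$, apply Theorem 3.2 to $\min\{k_n,2\}$. With $\delta(t)=ct^q$, inequality (3.4) says that $n(k_n-1)^{(q-2)/2}$ is bounded. For $q=2$ this is impossible. □

In particular, the critical power type for $k_n=1+n^{-a}$ is $2+2/a$. For nonincreasing sequences, the condition $\sum(k_n-1)<\infty$ guarantees power type 4, and in general no smaller type. The choice $k_n=1+1/\log(n+2)$ gives one planar mapping that is not bi-Lipschitz conjugate to a nonexpansive mapping on any subset of any $L^p$, $1<p<\infty$.

**Theorem 3.6.** *Let $T$ be linear on $H$, with $\|T^n\|\le k_n$, $k_n\ge1$, and $\sum_n(k_n-1)/n<\infty$. Then $T$ is nonexpansive for an equivalent inner product.*

*Proof.* Let $n=2^j\ge4$. Average the inequality $\log^+\|T^n\|\le\log k_m+\log k_{n-m}$ over $n/4\le m\le3n/4$. This gives

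$$\log^+\|T^n\|\le3\sum_{n/4\le m\le3n/4}\frac{k_m-1}m.$$

Each $m$ occurs for at most two values of $j$, so Theorem 3.3(a) applies. □

**Theorem 3.7.** *Let $\{k_n\}$ be as in Theorem 3.2. There are linear operators $S,T$ on $\ell^2$ such that every product $W$ of $n$ factors from $\{S,T\}$ satisfies $\|W\|^2\le k_n$, but no equivalent inner product makes both $S$ and $T$ quasi-$\phi$-nonexpansive.*

*Proof.* Write $\ell^2=\bigoplus_{j\ge1}\mathbb R^2$. With the parameters (3.5), define on the $j$th summand

$$S(x,y)=\mu_j(x,\theta_jx),\qquad T(x,y)=\mu_j(x,-\theta_jx).$$

The bound on products is (3.6). Since 0 is a fixed point, the quadratic form $q$ of an inner product as in the statement would satisfy, on this summand,

$$q(1,0)\ge\frac{\mu_j^2}2\big(q(1,\theta_j)+q(1,-\theta_j)\big)=\mu_j^2\big(q(1,0)+\theta_j^2q(0,1)\big).$$

Thus $q(1,0)/q(0,1)\ge j/4$ on the $j$th summand, which contradicts equivalence. □

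Consequently, at any rate with all $k_n>1$, the pairs considered in [4] cannot in general be reduced to relatively nonexpansive pairs by changing the inner product. Failure of simultaneous contractibility, without a rate requirement, is well known; see [21].

**Theorem 3.8.** *Let $C\subset H$ be closed and convex, and let $T:C\to C$ be uniformly Lipschitz and quasi-$\phi$-asymptotically nonexpansive. There is an equivalent Hilbertian metric $d$ such that $d(Tx,p)\le d(x,p)$ for all $x\in C$ and $p\in F(T)$.*

*Proof.* The set $F(T)$ is closed and convex [4, Lemma 2.8], and all orbits are bounded. Using a Banach limit, define $m(x)\in H$ by $\langle m(x),z\rangle=\operatorname{LIM}_n\langle T^nx,z\rangle$. Let $Rx$ be the metric projection of $m(x)$ onto $F(T)$. Then $R$ is Lipschitz, $RT=R$, and $R$ fixes $F(T)$.

Put $v(x)=x-Rx$ and $r(x)=\sup_{n\ge0}\|T^nx-Rx\|$. These functions are Lipschitz and vanish on $F(T)$. They satisfy $\|v(x)\|\le r(x)$ and $r(Tx)\le r(x)$. Define

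$$h(x)=\Big(Rx,\ \tfrac12v(x),\ \sqrt{r(x)^2-\tfrac14\|v(x)\|^2}\Big)\in H\oplus H\oplus\mathbb R.$$

The function $\sqrt{r^2-s^2/4}$ is Lipschitz on the cone $0\le s\le r$, and $x=Rx+v(x)$. Hence $h$ is bi-Lipschitz. For $p\in F(T)$,

$$\|h(x)-h(p)\|^2=\|Rx-p\|^2+r(x)^2,$$

which does not increase when $x$ is replaced by $Tx$. □

*Remark 3.9.* Three questions are not settled here. The first is whether the metric in Theorem 3.1 can always be realized inside a uniformly convex Banach space. The second is the borderline between the two conditions in Theorem 3.5(b). The third is the exact threshold for linear operators when a nonincreasing bound is imposed on all powers, rather than bounds on the dyadic powers alone.
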